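# Least Squares Iterative Minimum Repairing: Exact Convergence Is Undecidable from Order Three, and Capped Convergence Is PSPACE-Hard at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative minimum repairing (IMR) cleans a time series using some labeled true values. It fits an autoregressive model of order $p$ to the errors, makes the smallest repair that the model suggests, and repeats. Zhang, Song, Wang and Yu, who introduced IMR, analyzed special cases and left its general convergence problem open. We prove three results.

1. With least squares estimation and exact rational arithmetic, convergence is undecidable at every fixed order $p\ge3$. This holds even for series of one fixed length with fixed labeled positions.
2. At every sufficiently large order, the same holds with Yule–Walker estimation, where every fitted model is stationary.
3. With least squares at every order $p\ge1$, it is PSPACE-hard to decide whether IMR stops within a number of iterations given in binary. In fixed-point arithmetic whose word length is part of the input, this problem is PSPACE-complete.

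In contrast, for Yule–Walker estimation at fixed order, a repair that meets the stopping condition can be computed in polynomial time whenever some label differs from its observation.

## 1. Introduction

Errors in sensor readings and GPS traces often persist over many consecutive points, so a few true values can help to repair their neighbors. The IMR algorithm of Zhang et al. [1] does this by combining an autoregressive error model with the minimum change principle [2]. The model is estimated again after every single repair.

### 1.1 Motivation on Convergence

Each repair changes the model, and the new model may reject earlier repairs. It is therefore unclear when the process ends. Zhang et al. treat a static parameter, a parameter assumed to converge, and order one with a single labeled segment. They state that the general problem is open [1, Section 4]. Most of their experiments use order three.

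### 1.2 Potential Methods for Ensuring Convergence

Their analysis suggests three ways to complete the theory:

- characterize the convergent inputs by a checkable condition on the labels;
- restrict attention to stationary models, extending their condition $|\phi_1|<1$;
- compute an iteration cap that is large enough for every convergent run.

We show that the first and third are impossible from order three on. At large orders, they remain impossible under the second restriction.

### 1.3 Intuition of Our Construction

If the labeled errors on the two sides of an unlabeled point are opposite, the model depends on the repair of that point only through its square.

**Example 1.** Let the differences between repaired and observed values be $(0,1,u,-1,0,1,12)$, where only $u$ is unlabeled. Least squares at order one gives $\phi_1=12/(3+u^2)$, which is also the next value of $u$. Starting from $0$, the value alternates between $[0,1]$ and $[3,4]$. With a threshold below 2, IMR never stops.

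So nonconvergence is easy to produce, and the real question is whether it can be recognized. With many points of this kind, all repairs interact through one number, the sum of their squares. We make this number follow a periodic schedule and store a computation in its small deviations from the schedule. The minimum change rule supplies the one nonlinear operation that the computation needs. The deviations shrink geometrically, so their higher order effects are summable.

**Contributions.**

(1) We embed a simple register model in IMR, for both estimators, in Section 3.

(2) We simulate a universal machine in this model, which proves undecidability (Theorem 1), in Section 4.

(3) We give a separate construction at order one that tolerates rounding, which proves PSPACE-hardness (Theorem 2), in Section 5.

(4) We compute a stable Yule–Walker repair without iterating (Proposition 11), in Section 6.

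Table 1 lists the notation shared by all sections.

**Table 1: Notations**

| Symbol | Description |
|---|---|
| $x$, $y$ | observed and labeled/repaired series, of length $n$ |
| $z$ | the difference $y-x$ |
| $\phi$, $p$ | model parameter and its order |
| $\tau$ | threshold for a repair |
| $R_j$ | lag sum $\sum_t z_tz_{t+j}$ |
| $u_i$ | value of $z$ at the $i$-th unlabeled point |
| $e_j$, $a^+$ | $j$-th unit vector, and $\max(a,0)$ |

## 2. Preliminaries

### 2.1 The IMR Algorithm

The input consists of a rational series $x$, rational labels at some positions, and a rational threshold $\tau>0$. Labeled entries of $z$ never change. Unlabeled entries start at $0$. An iteration of IMR($p$) has three steps [1].

**(S1)** Estimate $\phi$. *Least squares* minimizes $\sum_{t=p+1}^n(z_t-\sum_j\phi_jz_{t-j})^2$. *Yule–Walker* solves $\sum_jR_{|i-j|}\phi_j=R_i$ for $1\le i\le p$.

**(S2)** For each unlabeled $t>p$, compute $\hat z_t=\sum_j\phi_jz_{t-j}$. Call $t$ *enabled* if $|\hat z_t-z_t|>\tau$.

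**(S3)** An enabled point with the smallest $|\hat z_t|$ *fires*: $z_t$ becomes $\hat z_t$.

IMR *converges* if it reaches a state with no enabled point. Every iteration changes one value by more than $\tau$, so this agrees with the definition by a limit in [1].

The run depends only on $z$ and $\tau$, and scaling both by the same factor only scales the run. We may therefore choose $\tau$ freely in the proofs. Our reductions work for every way of breaking ties, and their estimation equations are always nonsingular.

### 2.2 Problem Statement and Results

The *convergence problem* asks whether IMR converges in exact arithmetic with no iteration cap. It lies in $\Sigma_1$, since a convergent run can be simulated to its end.

**Theorem 1.** *Fix a rational $\tau>0$.*

*(a) For least squares and every $p\ge3$, there are a length $n$ and a set of labeled positions for which the convergence problem is $\Sigma_1$-complete, and hence undecidable.*

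*(b) There is $p_0$ such that, for every $p\ge p_0$, the same holds on inputs whose first and last $p$ entries of $z$ are labeled zeros. On these inputs the two estimators coincide and every fitted model is stationary.*

In particular, at these orders no computable function of the input bounds the length of all convergent runs.

The *capped convergence problem* asks whether IMR converges within $K$ iterations, where $K$ is given in binary. In its *fixed-point version*, $\phi$ and the predictions are computed from the stored values and then rounded to $b$ bits on each side of the binary point. Here $b$ is given in unary and ties go to the leftmost point. Overflow or a singular system counts as failure to converge.

**Theorem 2.** *Fix a rational $\tau>0$ and any $p\ge1$, and use least squares. Capped convergence is PSPACE-hard, and its fixed-point version is PSPACE-complete. There are convergent inputs of arbitrarily large bit size $S$ that need $2^{S^{\Omega(1)}}$ iterations.*

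## 3. Register Systems

A *register system* consists of functions $f_i$ and an offset $s_*\in[-1,1]$. Its registers $u_i$ start at $0$, and its *load* is $s=s_*+\sum_i u_i^2$. Register $i$ is enabled if $|f_i(s)-u_i|>\tau$. An enabled register with the smallest $|f_i(s)|$ fires and takes the value $f_i(s)$.

### 3.1 Embedding in IMR

We build $z$ from *blocks* separated by $p$ labeled zeros. The lag sums $R_0,\dots,R_p$ of the blocks then add.

A *background* consists of a rational number $\beta$ and finitely many fully labeled rational blocks, with total lag sums $R^*$. It defines

$$\mathbf T(s)=(R^*_{|i-j|})_{i,j=1}^p+(4+s)I,\qquad \phi(s)=\mathbf T(s)^{-1}\big((R_1^*,\dots,R_p^*)^\top+\beta e_p\big).$$

The matrix is positive definite for $s\ge-1$.

**Lemma 3.** *Fix a background. Let $\ell_i\in\mathbb Q^p$ satisfy $\sum_i\|\ell_i\|_1^2\le1/4$, and let $s_*$ be a rational offset. One can compute an input on which least squares IMR($p$) runs exactly as the register system $f_i(s)=\ell_i\cdot\phi(s)$. Its length and labeled positions depend only on $p$, the background and the number of registers. If $\beta=0$, its first and last $p$ entries are labeled zeros.*

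*Proof.* Start with $p$ labeled zeros and the background blocks. For each register add the block

$$(\ell_{ip},\dots,\ell_{i1},\ u_i,\ -\ell_{i1},\dots,-\ell_{ip}),$$

with only $u_i$ unlabeled. Then add filler blocks, described below. End with $(1,0,\dots,0,\beta)$, of length $p+1$.

The prediction for $u_i$ is $\ell_i\cdot\phi$. At each positive lag, the two terms containing $u_i$ cancel. So the register blocks contribute $\sum u_i^2$ at lag zero, together with constants $r_0,\dots,r_p$. These satisfy

$$r_0+2\sum_{j\ge1}|r_j|\le\sum_i(2\|\ell_i\|_1)^2\le1.$$

The fillers must contribute $(3+s_*-r_0,-r_1,\dots,-r_p)$. A block with entries $c$ and $\pm c$ at distance $j$ contributes $2c^2$ at lag zero and $\pm c^2$ at lag $j$. Every nonnegative rational is a sum of four rational squares, so four such blocks supply $-r_j$. The amount still needed at lag zero is positive, and four one-point blocks supply it.

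Now replace the last entry by zero. The resulting lag sums are $R^*$, with $4+s$ added at lag zero. All nonzero entries lie in positions $p+1,\dots,n-p$, so the normal equations are the Yule–Walker equations. The last entry is never a regressor, and restoring it only adds $\beta e_p$ to the right side. The estimate is therefore $\phi(s)$. ∎

### 3.2 Approximating Quadratics

**Lemma 4.** *Let $S,\delta>0$. For every $p\ge3$ there are a background and rational vectors $\ell^{(0)},\ell^{(1)},\ell^{(2)}$ of norm at most $\delta$ such that $\ell^{(j)}\cdot\phi(s)$ is within $\delta$ of $s^j$ in $C^1[-1,S]$. For all $p\ge p_0(S,\delta)$, one can take $\beta=0$.*

*Proof.* **Case 1: $\beta$ is free.** Take the single block $(k,k)$. Then $\mathbf T(s)$ is tridiagonal, with diagonal $2k^2+4+s$ and off-diagonal $k^2$. Its leading minors $\chi_j(s)$ are monic of degree $j$, and

$$(\mathbf T(s)^{-1}e_p)_j=(-k^2)^{p-j}\chi_{j-1}(s)/\chi_p(s).$$

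Rational combinations of these entries thus give $s^j\chi_p(0)/\chi_p(s)$ for $j=0,1,2$. As $k\to\infty$, all eigenvalues of $\mathbf T(0)$ tend to infinity, so $\chi_p(0)/\chi_p(s)\to1$ in $C^1[-1,S]$. Fix a large $k$, divide the three coefficient vectors by $\beta$, and take $\beta$ large.

**Case 2: $\beta=0$.** At order two, the same block gives

$$(\tilde\phi_1,\tilde\phi_2)=k^2(\chi_1,-k^2)/\chi_2 .$$

Hence $1,\tilde\phi_1,\tilde\phi_2$ span the quadratics divided by $\chi_2$. Fix $k$ so that three rational combinations of them are within $\delta/2$ of $1,s,s^2$. It now suffices, for a large integer $r$, to make three coordinates of $\phi(s)$ arbitrarily close in $C^1$ to $r(-1,\tilde\phi_1,\tilde\phi_2)$. The required vectors then have norm $O(1/r)$.

Take the order $p_1=4r+2$. With the block $(k,k)$, the polynomial $A(\zeta)=1-\sum_j\phi_j\zeta^j$ minimizes

$$\int_{|\zeta|=1}|A(\zeta)|^2\,\big(k^2|1+\zeta|^2+4+s\big), \tag{1}$$

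where the measure is normalized arc length.

Suppose we restrict $A$ to the form $G\tilde A$, where $G=(1+\zeta^4)^r$ and $\deg\tilde A\le2$. The frequencies of $|G|^2$ are multiples of 4, and the rest of the integrand has degree at most 3. So the integral factors, and the minimizer is $\tilde A=1-\tilde\phi_1\zeta-\tilde\phi_2\zeta^2$. This gives $(\phi_4,\phi_5,\phi_6)=r(-1,\tilde\phi_1,\tilde\phi_2)$.

We enforce the restriction by three approximations, each arbitrarily accurate in $C^1[-1,S]$.

- Replace $G$ by a nearby real polynomial with constant term 1 and simple roots $e^{\pm i\omega}$, $0<\omega<\pi$.
- Add $H\sum_\omega|A(e^{i\omega})|^2$ to (1), and take $H$ large. To see the convergence, write $A=G\tilde A+E$ with $E$ in a fixed complement, and divide the stationarity equations for $E$ by $H$. The resulting system is polynomial in $s$ and $1/H$, and is nonsingular at $1/H=0$.
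- The penalty adds $H\sum_\omega\cos j\omega$ to $R_j^*$. The block $\sqrt{2H/L}\,(\cos\omega t)_{t=1}^L$ has lag sums tending to $H\cos j\omega$ as $L\to\infty$. Use rational approximations of long such blocks.

Finally, let $p\ge p_1^2$ and $h=\lfloor p/p_1\rfloor$, so that $\lfloor p/h\rfloor=p_1$. Insert $h-1$ zeros between consecutive entries of every background block. The equations separate by residues modulo $h$, and the old $\phi_j$ appears at lag $hj$. ∎

## 4. Undecidability of Convergence

We first reduce halting to a linear iteration with one rectifier (Lemma 5). We then construct a periodic schedule (Lemma 6) and show that each period performs one step of that iteration (Lemma 7).

### 4.1 One Rectifier Suffices

Simulation by piecewise linear networks is classical [5, 6], as is the simulation of a network by one neuron with memory [7]. We need a version that tolerates decaying errors.

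**Lemma 5.** *There are a $\Sigma_1$-complete set $\mathcal H\subseteq\mathbb N$, a dimension $d$, computable rational $d\times d$ matrices $A_N$ bounded uniformly in $N$, and computable rationals $\eta_N\in(0,1)$ with the following property. Put*

$$F(v)=A_Nv+v_d^+e_1 .$$

*Let $v^0=(1,\dots,1)$ and $\|v^{k+1}-F(v^k)\|\le\eta_N2^{-k}$ for all $k$. If $N\notin\mathcal H$, then $v^k_{d-1}\ge\eta_N$ for all $k$. If $N\in\mathcal H$, then $v^k_{d-1}\le-\eta_N$ for some $k$.*

*Proof.* By Minsky's theorem [4], there is a two-counter machine for which the set $\mathcal H$ of $N$ such that it halts from counters $(N,0)$ is $\Sigma_1$-complete. Each state acts on one counter. We let the halting state loop. Write $\eta=\eta_N$.

**Step 1: counters.** Encode a configuration by $\omega=(e,b,c)$. Here $e>0$ is a unit, $b/e$ is the indicator vector of the state, and $c/e$ is the pair of counters. The gate

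$$\gamma(a)=(2a-e/2)^+-(2a-3e/2)^+$$

equals $0$ for $a\le e/4$ and equals $e$ for $a\ge3e/4$. Thus $\gamma(b_q)$ detects state $q$, and $\gamma(b_q-c_i)$ detects state $q$ with counter $i$ zero. The next $b$ and the change in $c$ are integer combinations of these gates, and $e$ stays fixed. Since $a=a^+-(-a)^+$, a step has the form $\omega\mapsto B(C\omega)^+$ for fixed rational matrices $B,C$.

If $b/e$ and $c/e$ are within $1/8$ of a configuration, all gates take their exact values. A step then removes the error in $b/e$ and preserves the error in $c/e$.

Start with a unit $e^0=\Theta(1/(N+1))$ such that $\|C\omega^0\|_\infty\le1$. An additive error $O(\eta2^{-t})$ at step $t$ changes the ratios by $O((N+t+1)\eta2^{-t}/e^0)$. Take $\eta$ to be a sufficiently small constant times $(N+1)^{-2}$. The simulation then stays correct forever. The linear form $e-2b_{\rm halt}$ is at least $e^0/2$ before halting and at most $-e^0/2$ afterwards.

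**Step 2: a network.** The vector $h^t=(C\omega^t)^+$ obeys $h^{t+1}=(CBh^t)^+$, and $\omega^{t+1}=Bh^t$. Take two copies of $h$ and feed each from the other. Add three *guard* coordinates, which start at 1 and feed each other cyclically with weight $\Lambda=\max(1,\|CB\|_\infty)$.

This gives an iteration $h^{t+1}=(Wh^t)^+$ in some dimension $r$, where $W$ has zero diagonal. Under errors $O(\eta2^{-t})$, Step 1 still applies. All coordinates lie between $-O(\eta)$ and $2\Lambda^t$, and the guards are at least $\Lambda^t/2$.

Let each row of a second matrix $W'$ compute $2b_{\rm halt}-e$ from a copy that does not contain that row's own coordinate. Then $W'$ also has zero diagonal.

**Step 3: one neuron.** Let $L=4^{r+1}$, and call the times $tL+4^i$, $1\le i\le r$, *slots*. For $U\in\{W,W'\}$ and $L/2\le l<3L/2$, define

$$q_l^U=\begin{cases}U_{ij}&\text{if } l=L+4^i-4^j,\\ -H&\text{if $l$ is not of this form,}\end{cases}$$

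where $H$ is a large constant. This is well defined because the nonzero differences $4^i-4^j$ are distinct and $U$ has zero diagonal.

For $k<L$, let $X_k=h_i^0$ if $k=4^i$, and $X_k=0$ otherwise. For $k\ge L$, put

$$S_k^U=\sum_l q_l^UX_{k-l},\qquad X_k=(S_k^W)^+ .$$

We claim by induction that $X_k=h_i^t$ at the slot $k=tL+4^i$, and that $X_k=0$ off the slots. At that slot, the induction hypothesis gives $S_k^U=(Uh^{t-1})_i$.

Suppose $k$ is not a slot. The sum contains each coordinate once, taken from at most two consecutive values of $t$. Some guard has weight $-H$. Otherwise, for each of the three guards $a$, we could write $k\equiv4^a+4^i-4^j\pmod L$ with $j\notin\{a,i\}$. Base-4 expansions modulo $L$ with digits in $\{-1,0,1,2\}$ are unique. So $k$ would have three positive digits, whereas each of these expressions has at most two.

The bounds of Step 2 now give $S_k^U\le-1$ for large $H$, which proves the claim.

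The same induction works when step $k$ is perturbed by $O(\eta2^{-k})$. Off the slots, $X_k$ is just the perturbation. On the slots, we obtain Step 2 with errors $O(\eta2^{-t})$. So $-S_k^{W'}\ge e^0/4$ for all $k$ if $N\notin\mathcal H$, and $-S_k^{W'}\le-e^0/4$ for some $k$ otherwise.

**Step 4: the matrix.** Let $d=2L+3$. The first $2L$ coordinates of $v$ hold the most recent values of $X$, newest first. Coordinates $d$ and $d-1$ hold the next values of $S^W$ and $-S^{W'}$. All lags are at least 2, so the update is linear except for $v_1\leftarrow v_d^+$.

Coordinate $d-2$ is updated to zero. Choose column $d-2$ so that $F(1,\dots,1)$ is the initial state of Step 3. Only this column depends on $N$, and it is bounded. After the first step it multiplies only errors. Errors $\eta2^{-k}$ in $v$ therefore produce perturbations $O(\eta2^{-k})$ in Step 3. ∎

### 4.2 The Schedule

**Intuition.** Each $f_i$ is nearly a parabola whose peak barely exceeds $\tau$. A register rises from 0 to 1 when the load is at its peak, and returns to 0 when the load falls to its root. Each firing moves the load to where the next register is waiting.

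There are $m=2d+2d^2+2$ *working registers*: latches $O_j,O_j'$, wires $P_{ij},P'_{ij}$, and two twins $T_1,T_2$, where $1\le i,j\le d$. There are also a *clock*, a *brake* and a *starter*. One period consists of four parts.

1. **Up sweep.** For $j=1,\dots,d$, fire $O_j,\ P_{1j},P'_{1j},\dots,P_{dj},P'_{dj},\ O'_j$. When $j=d$, both twins fire just before $O'_d$, in either order.
2. The clock fires.
3. **Down sweep.** For $i=1,\dots,d$, fire $P'_{i1},\dots,P'_{id},\ O_i,O'_i,\ P_{i1},\dots,P_{id}$. When $i=1$, follow these by $T_2$ and then $T_1$.
4. The clock fires.

Fix a large integer $M$, and put

$$\tau=1-\frac1{4M^2},\qquad s_0=M^2+\frac{(M-1)^2}4 .$$

We write all functions in terms of the *address* $\sigma=s-s_0$.

Each working register has an up address $a$, a down address $b$, and a *step* $f(a)^2-f(b)^2$. Its up address is $M$ plus the steps of its predecessors in the up sweep. Its down address is $m$ minus the steps of its predecessors in the down sweep. The twins share two up addresses, written $a$ and $a+1$. If $\Delta$ is the sum of all steps, put

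$$\sigma_{\rm top}=M+\Delta,\qquad \sigma_{\rm bot}=m-\Delta,\qquad V_\pm=\tfrac12(M-m+\Delta\pm1).$$

Each function is specified by three conditions.

| Register | Conditions |
|---|---|
| wire with gain $g$ | $f(a)=1,\quad f'(a)=g/2,\quad f(b)=0$ |
| latch with gain $g$ | $f'(a)=0,\quad f'(b)=\lambda,\quad f(b)=g/(2\lambda)$ |
| twin | $f(a)=f(a+1)=1,\quad f(b)=0$ |
| brake | $f(a)=f_{O'_{d-1}}(a),\quad f'(a)=M^{-3},\quad f(0)=1/2$ |
| clock | $f(\sigma_{\rm bot})=V_+,\quad f(\sigma_{\rm top})=V_-,\quad f'(\sigma_{\rm top})=0$ |
| starter | $f(\sigma_1)=u^\circ,\quad f(0)=f(\sigma_3)=M$ |

For a latch, $\lambda$ is the value that $2/(a-b)$ takes when all steps equal 1. The brake uses the up address of $O'_{d-1}$. For the starter, $u^\circ$ is a parameter and $\sigma_1$ is the initial address. The address $\sigma_3$ is the one reached after the starter and then the clock have each fired once.

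Choose the offset $s_*$ so that the address is $\sigma_{\rm bot}$ when the working registers hold their values $f(b)$, the clock holds $V_-$, the starter holds $M$, and the brake holds $0$.

It remains to give the gains. From the twins' functions $f_1,f_2$, define

$$\psi_+=(1+2f_1'(a))(1+2f_2'(a+1))-1,$$
$$\psi_-=(1+2f_2'(a))(1+2f_1'(a+1))-1,$$

and put $\alpha=\psi_+-\psi_-$. The gain of $O_j$ is a small parameter $\varepsilon\ge0$. The gains of the wires $P_{ij}$ are

$$(g_{ij})=\alpha A_N-\psi_-\,e_1e_d^\top. \tag{2}$$

If an unprimed register has gain $g$, its primed partner has gain $-g/(1+g)$.

These definitions are not circular. Wires and twins have step exactly 1. The latches occur in the same order in both sweeps, so their addresses, functions and steps are determined one after another. This fixes all addresses. We then determine the twins, the wires, the brake, the clock, the offset and the starter, in that order.

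In the *ideal system*, the functions are quadratic polynomials, $\varepsilon=0$ and $u^\circ=\sqrt{s_0}$. All steps are then 1, and $s_*=0$.

**Lemma 6.** *For a sufficiently large $M$ independent of $N$, the ideal system first fires the starter, the clock and the starter. It then repeats the period above, except that the brake ties with $O'_{d-1}$. If the brake fires, the system stops in the following down sweep. Apart from this tie and the tie between the twins, every decision has a positive margin independent of $N$. Moreover, $f_1'(a)<f_2'(a)$ for the twins, and $\alpha<0$.*

*Proof.* Let $M\to\infty$ with $m$ fixed. The twins are

$$f_k=1-c_k(\sigma-a)(\sigma-a-1),\qquad c_k=\frac1{(a-b_k)(a+1-b_k)} .$$

Since $b_1=b_2-1$, we have $c_k\sim M^{-2}$ and $0<c_2-c_1=O(M^{-3})$. Their slopes are $c_k$ at $a$ and $-c_k$ at $a+1$. Hence $\psi_\pm=O(M^{-3})$ and $\alpha=4(c_1-c_2)<0$.

By (2), all wire gains are $O(M^{-3})$, uniformly in $N$. A wire, or a latch with $g=0$, has

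$$f=1-\Big(\frac{\sigma-a}{a-b}\Big)^2+\frac g2\,\frac{(\sigma-a)(\sigma-b)}{a-b}.$$

**Addresses $M,\dots,M+m$.** Here $1-f$ equals

- $(1+o(1))(\sigma-a)^2/M^2$ for wires and latches;
- $(1+o(1))(\sigma-a)(\sigma-a-1)/M^2$ for twins;
- $(\tfrac12+o(1))(\sigma-a)^2/M^2$ for the brake.

So any of these registers that holds 0 is enabled exactly at its own up address or addresses. One that holds 1 is not enabled.

**Addresses $0,\dots,m$.** A working register has $f=(2+o(1))(\sigma-b)/M$. It is enabled exactly when it holds 1 and $\sigma\le b$. The brake has $f=\frac12+o(1)$ and is not enabled.

**Clock.** Its function is $V_-+(1-\sigma/(M+m))^2$. While it holds $V_+$ in the upper range, it is enabled only at $M+m$. While it holds $V_-$ in the lower range, it is enabled only at 0. Its firings change the address by $V_+^2-V_-^2=M$.

**Starter.** Here $\sigma_1=-s_0$ and $\sigma_3=V_+^2$, so

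$$f=M+(\sqrt{s_0}-M)\,\frac{\sigma(\sigma-V_+^2)}{s_0(s_0+V_+^2)} .$$

Since $s_0\sim5M^2/4$ and $V_+^2\sim M^2/4$, we have $|f-M|<0.02$ on both ranges. Once it holds $M$, the starter is not enabled there.

At $\sigma_1$ and $\sigma_3$, every other function has absolute value of order $M^2$. So the starter fires first, which leads to address 0. There only the clock and the starter are enabled, and the clock wins because $V_+<M$. At $\sigma_3$ the starter fires again and takes the value $M$. The address is now $M$, and the periods begin.

Finally, suppose the brake fires in place of $O'_{d-1}$. The addresses are unchanged, so the schedule continues until the down address of $O'_{d-1}$. That latch holds 0, and nothing is enabled. ∎

For the *actual system*, apply Lemma 4 with $S=2M^2$. Solve the conditions of the table in the span of its three functions, with a rational $\varepsilon>0$. The clock has nonzero slope at $\sigma_{\rm bot}$. We can therefore choose a rational $u^\circ$ near $\sqrt{s_0}$ such that the square of the clock's first value is

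$$V_+^2+E,\qquad \varepsilon^{3/2}\le E\le2\varepsilon^{3/2}. \tag{3}$$

Each row of the table determines a quadratic uniquely. So for small $\delta$ and $\varepsilon$, the actual conditions have unique solutions with bounded rational coefficients. As $\delta,\varepsilon\to0$, these solutions tend to the ideal ones in $C^1$, uniformly in $N$. Also $s_*\to0$ and $\ell_i=O(\delta)$, so Lemma 3 applies.

Fix $\delta$, and with it the background, small enough that the strict inequalities of Lemma 6 persist for all small $\varepsilon$ and all states near the schedule. From now on, implied constants are independent of $N$ and $\varepsilon$.

### 4.3 Computing with Deviations

The *nominal value* of a register is its function's value at the address where the schedule last fired it. At the start of the first period, we take the nominal values to be those at the end of a period.

Let $w_i$ be $u_i^2$ minus the square of its nominal value. Then $D=\sum_iw_i$ is the distance of the address from its scheduled value. A firing performs

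$$w_i\leftarrow 2ff'\,D+O(D^2), \tag{4}$$

where $f$ and $f'$ are evaluated at the scheduled address. By the table, the factor $2ff'$ is

- the gain, for wires going up and latches going down;
- zero, for wires and twins going down, latches going up, and the clock at $\sigma_{\rm top}$.

For small $D$, the minimum change rule resolves the two ties as follows. Twin $T_1$ fires first if $D>0$, and $T_2$ fires first if $D<0$. The brake fires if $D<0$ and does not fire if $D>0$.

A state at the start of a period *encodes* $Y\in\mathbb R^d$ *with error* $\rho$ if $w$ is within $\rho$ of the vector with $w_{O_j}=-Y_j$, $w_{O'_j}=Y_j$, and zeros elsewhere.

**Lemma 7.** *Suppose the state encodes $Y$ with error $\rho$, and $\kappa=\|Y\|+\rho$ is sufficiently small. At the brake's address,*

$$D=Y_{d-1}+O(\rho+\kappa^2).$$

*If the brake does not fire, the next period starts by encoding*

$$Y'=\theta F(Y)+O(\varepsilon\rho+\kappa^2),\qquad \theta=-\varepsilon\alpha>0,$$

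*with error $O(\kappa^2)$. The same conclusions hold for the first period, with $Y=E(1,\dots,1)$ and $\rho=O(\varepsilon^2)$.*

*Proof.* A period has a fixed number of firings. We first follow (4) up to errors $O(\rho+\kappa^2)$.

In the up sweep, round $j$ starts with $D=0$. Firing $O_j$ erases its deviation, so $D=Y_j$. Wire $P_{ij}$ stores $g_{ij}Y_j$, which makes $D=(1+g_{ij})Y_j$. Its partner then stores $-g_{ij}Y_j$ and restores $D=Y_j$. Finally, $O'_j$ erases its deviation $Y_j$. This gives the claim about the brake.

In round $d$, the twins multiply $D$ by $1+\psi_+$ or $1+\psi_-$, according to its sign. Together they store $\psi_-Y_d+\alpha Y_d^+$. This function is Lipschitz, so the error bound holds even when $Y_d$ is near zero.

In round $i$ of the down sweep, the primed wires are erased first. This exposes $\sum_jg_{ij}Y_j$, together with the twins' contribution if $i=1$. By (2), the value of $D$ when $O_i$ fires is

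$$D_i=\alpha F(Y)_i+O(\rho+\kappa^2).$$

The two latches store opposite amounts, and the remaining firings of the round return $D$ to zero.

We now bound the final errors more carefully. Both latches fired with factor zero in the up sweep, so their old deviations are $O(\kappa^2)$. Their new deviations are therefore $\varepsilon D_i+O(\kappa^2)$ and $-\varepsilon D_i+O(\kappa^2)$. Put $Y_i'=-\varepsilon D_i$.

At the end of the down sweep, the wires, twins and clock have all last fired with factor zero. Their deviations are $O(\kappa^2)$. The starter and the brake have deviation exactly zero. Hence $D=O(\kappa^2)$, and the clock's last firing also leaves deviation $O(\kappa^2)$.

In the first period the latches hold 0, so their deviations are $-f(b)^2=O(\varepsilon^2)$. By (3), the clock has deviation $E$. Thus every round of the up sweep reads $E+O(\varepsilon^2)$, and the clock's deviation is erased at $\sigma_{\rm top}$. The rest of the argument is unchanged. ∎

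*Proof of Theorem 1.* Let $Y^k,\rho_k,\kappa_k$ describe period $k$, as long as the brake has not fired. Lemma 7 gives

$$\kappa_0=O(E),\qquad \kappa_{k+1}=O(\varepsilon\kappa_k+\kappa_k^2),\qquad \rho_0=O(\varepsilon^2),\qquad \rho_{k+1}=O(\kappa_k^2).$$

For small $\varepsilon$, induction yields $\kappa_k\le cE(c\varepsilon)^k$ for a constant $c$. In particular, the state stays near the schedule.

Put $v^k=Y^k/(E\theta^k)$, so that $v^0=(1,\dots,1)$. The map $F$ is positively homogeneous, $\theta=\Theta(\varepsilon)$, and $E=\Theta(\varepsilon^{3/2})$. Therefore

$$\|v^{k+1}-F(v^k)\|=O\Big(\frac{\varepsilon\rho_k+\kappa_k^2}{E\theta^{k+1}}\Big)=O(\sqrt\varepsilon\,2^{-k}).$$

Likewise, at the brake's address in period $k$,

$$\frac{D}{E\theta^k}=v^k_{d-1}+O(\sqrt\varepsilon).$$

Take $\varepsilon$ to be a sufficiently small fixed rational multiple of $\eta_N^2$. Lemma 5 then applies, since a finite sequence $v^0,\dots,v^k$ can be extended by exact iteration.

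If $N\notin\mathcal H$, then $D>0$ at every visit to the brake's address, and the run is infinite. If $N\in\mathcal H$, the brake must fire in some period, and the run stops by Lemma 6.

The number of registers and the background do not depend on $N$. So Lemma 3 gives a computable reduction to inputs with fixed length and labeled positions. The two cases of Lemma 4 give (a) and (b).

In (b), the zeros at both ends make the normal equations equal to the Yule–Walker equations. For a nonzero series, the Yule–Walker polynomial $1-\sum\phi_j\zeta^j$ has no zero in the closed unit disk [3], so the model is stationary. ∎

## 5. Hardness at Order One

Section 4 uses unbounded precision and three free coefficients per register. We now use one coefficient and store discrete information, so that rounding is harmless.

### 5.1 Sweep Machines

A *sweep machine* has a head, $m$ ordinary registers and a clock, which is register 0. Each is on one of two sides, *near* or *far*. The head has a position $h$. Register $i$ has a fixed threshold $t_i$ and a variable *mark* $\mu_i$.

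A register is enabled if it is on the side opposite to the head and $h+\mu_i>t_i$. The enabled register with the largest threshold fires. It moves to the head's side and takes $h$ as its mark. The head then moves as follows.

- An ordinary register decreases $h$ by a fixed *step* $\Delta_i$, which may be negative.
- The clock sends the head to the other side, at position $C$ plus the clock's previous mark. This ends a *sweep*.

Initially all registers are near with mark $\Omega\ge1$, and the head is far at position $\Omega+C$.

Call the first $K$ steps *clear* if the following hold.

- Positions, thresholds, steps and $C$ have absolute value at most $2\Omega$.
- Thresholds differ pairwise by at least $1/4$, and every test that affects the run has margin at least $1/4$.
- On the near side, $|h-\Omega|\ge1$.

**Lemma 8.** *Fix $p\ge1$. Given a rational sweep machine whose first $K$ steps are clear, one can construct an input on which least squares IMR($p$) makes the same firings for these steps and stops if the machine stops. The construction takes time polynomial in $\log K$ and the size of the machine. The same holds in fixed-point arithmetic with polynomially many bits.*

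*Proof.* First let $p=1$. Let $\xi$ be a power of $1/2$ of order $c/(Km\Omega^2)$, for a small constant $c$. Put

$$\nu=\xi^2,\quad D_0=\xi^{-3},\quad \tau=\tfrac14,\quad a_i=\frac1{1+4\nu t_i},$$
$$g_i=-4\nu\Delta_i\ \ (i\ge1),\qquad g_0=-1-4\nu C .$$

Register $i$ gets the block $(a_i,u_i,c_i)$, where $c_i=g_iD_0/a_i-a_i$ and only $u_i$ is unlabeled. The series starts with a labeled zero and ends with the clock's block. Thus $c_0^2$ does not occur in the least squares denominator.

Add blocks of the forms $(c,c)$ and $(c)$ so that the labels contribute $D_0$ to the denominator and $D_0\phi^\circ$ to the numerator, where $\phi^\circ=\frac14+\nu(2\Omega+C)$. This is possible because $2\phi^\circ$ is near $1/2$, while the other labels contribute only $O(m\Omega^2\xi^{-2})\ll D_0$. The squares can be found in polynomial time: write a rational $a/b$ as $ab/b^2$, expand $ab$ in binary, and note that a power of two is a sum of at most two squares.

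With $w_i=u_i/a_i$, the estimate is

$$\phi=\frac{\bar\phi}{1+\sum_i u_i^2/D_0},\qquad \bar\phi=\phi^\circ+\sum_ig_iw_i .$$

Point $i$ is enabled exactly when $|\phi-w_i|>\frac14+\nu t_i$. For $\phi\ne0$, the smallest $|a_i\phi|$ belongs to the largest $t_i$.

Represent a near position $h$ by $\nu(\Omega-h)$, and a far position $h$ by $\frac14+\nu(\Omega+h)$. Let $\bar\phi$ represent the head, and let $w_i$ represent the mark of register $i$. The initial states agree. Values on the same side differ by $O(\nu\Omega)$, and values on opposite sides differ by $\frac14+\nu(h+\mu_i)$. So the enabling tests agree.

A firing sets $w_i\leftarrow\phi$ and adds $g_i(\phi-w_i)$ to $\bar\phi$, where $w_i$ is the old value. For an ordinary register, this lowers the position by $\Delta_i+O(\nu\Omega^2)$. For the clock, it gives the old mark plus $C+O(\nu\Omega^2)$, on the clock's old side. The difference $\phi-\bar\phi=O(m\xi^3)$ adds a position error $O(m\xi)$.

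Thus the largest position error grows by at most $O(m\xi+\nu\Omega^2)$ per step. It stays below $1/20$ for $K$ steps, so all decisions agree. Predictions for distinct registers differ in absolute value by at least $\nu^2/4$. Rounding errors of size $\xi^5$ therefore affect neither the priorities nor the error bound.

For general $p$, place the entries at positions $p,2p,3p,\dots$, with labeled zeros elsewhere, and end with $c_0$. The regression columns have disjoint supports and equal positive norms. So $\phi_p$ is the estimate above, and the other coefficients vanish. ∎

### 5.2 Table Lookup

**Intuition.** Registers that fire in one sweep can fire again in the next, and they then move the head by the same amount. This passes information from one sweep to the following one.

A *stage* is specified by a finite set $\mathcal P\subset\mathbb Z$ whose gaps are at least $\gamma\ge1$, and by maps $J,\bar Q:\mathcal P\to\mathbb Z$. It has one *node* for each element of $\mathcal P$, in decreasing order.

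Place several stages in sequence, followed by one node for the clock. Give the $k$-th node the *level* $\lambda_k=-100Bk$. The head is at this node with *offset* $X$ if $h=\lambda_k+X$. Here $B\ge1$ bounds all table values, all $\gamma$, and all offsets that will occur.

The node of level $\lambda$ for $P\in\mathcal P$ has two registers.

- An *entry* has threshold $2\lambda+P+\bar Q(P)-\gamma/2$. Its step leads from offset $P$ at this node to offset $J(P)$ at the first node after the stage.
- A *pass* has threshold $2\lambda-5B$ and step $100B$.

The clock has threshold $2\lambda-5B$ at its own level $\lambda$, and $C=\lambda_1-\lambda$.

All marks of these registers will lie within $B$ of their levels. Hence, when the head is at a node, the registers of earlier nodes are disabled. Those of later nodes have smaller thresholds. The pass or clock of the current node is enabled whenever it is opposite to the head.

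A stage is *ready* for a sweep if all its registers are opposite to the head and the entry for each $P$ has its mark within $\gamma/4$ of $\lambda+\bar Q(P)$.

**Lemma 9.** *Suppose the head enters a ready stage with offset $P\in\mathcal P$. Then it leaves with offset $J(P)$. Suppose that in the next sweep it enters with offset $Q$, where $|Q-\bar Q(P)|\le\gamma/4$. Then it leaves with offset $Q-P+J(P)$, and the stage is ready for the sweep after that.*

*Proof.* At a node for $P'>P$, the entry fails its test by at least $\gamma/4$, because $P\le P'-\gamma$. So the pass fires. At the node for $P$, the entry meets its test with margin at least $\gamma/4$. It has priority over the pass, so it fires.

In the next sweep, exactly the registers that fired are opposite to the head. The passes fire again in order. The entry has mark $\lambda+P$, and it fires because $Q\ge\bar Q(P)-\gamma/4$. The total displacement is the same as before, and the entry's new mark is $\lambda+Q$. ∎

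Let stage $j$ receive the offset $P^j_t$ in sweep $2t+j$ and the offset $Q^j_t$ in sweep $2t+j+1$. Lemma 9 gives

$$P_t^{j+1}=Q_t^j-P_t^j+J^j(P_t^j),\qquad Q_t^{j+1}=J^j(P^j_{t+1}). \tag{5}$$

### 5.3 Simulating a Tape

Take a linear-space machine for a PSPACE-complete language. We may assume that its head always moves left around a circular tape of even length $r\ge4$, since a move to the right can be simulated during a full turn.

Write the state into the scanned cell, and color the cells alternately with two colors. The computation then unrolls into a recurrence

$$\sigma_{t+r}=\Gamma(\sigma_t,\sigma_{t+1}) \tag{6}$$

over a fixed alphabet, with the initial state in $\sigma_{r-1}$. The rule $\Gamma$ is as follows.

- If $\sigma_t$ holds the state, it returns the letter written.
- If $\sigma_{t+1}$ holds the state, it returns $\sigma_t$ with the next state attached.
- Otherwise it returns $\sigma_t$.

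Successive states are $r-1$ places apart, so these cases do not overlap. The color of $\sigma_t$ is kept. Call the symbols that hold the accepting state *stop symbols*. If one ever appears, it appears within $2^{O(r)}$ terms.

Identify the symbols with distinct powers of two, the largest being $a$. Put

$$\Lambda=20a,\qquad \sigma'_t=\Gamma(\sigma_t,\sigma_{t+1}),\qquad \Psi_t=\Lambda\sigma_t+\sigma_{t+1}.$$

Use the following $2r-2$ stages. In each, $\mathcal P$ consists of the values of $P_t$ over all sequences with alternating colors.

| Stage | $P_t$ | $Q_t$ | $J(P_t)$ |
|---|---|---|---|
| 1 | $\Lambda(\sigma_{t+1}-\sigma_t)$ | $0$ | $\sigma_{t+1}$ |
| 2 | $\Lambda(\sigma_t-\sigma_{t+1})+\sigma_{t+1}$ | $\sigma_{t+2}$ | $0$ |
| 3 | $\Psi_{t+1}-\Psi_t$ | $0$ | $\Lambda\sigma'_t-\Psi_t$ |
| 4 | $\Lambda\sigma'_t-\Psi_{t+1}$ | $\Lambda\sigma'_{t+1}-\Psi_{t+1}$ | $0$ |
| $j\ge5$ | $(-1)^{j-1}\Lambda(\sigma'_{t+1}-\sigma'_t)$ | $0$ | $0$ |

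Each $P_t$ is $\Lambda$ times the difference of two symbols of different colors, plus a remainder of size at most $a$. A nonzero difference of powers of two determines both powers. So $P_t$ determines those two symbols and, in stages 3 and 4, also $\sigma_{t+2}$.

Consequently every $J$ is well defined. Outside stage 2, $Q_t$ is a function of $P_t$. We take this function as $\bar Q$, with $\gamma=1$. In stage 2, take $\bar Q=0$ and $\gamma=10a$. The hypotheses of Lemma 9 then hold, and each row follows from the preceding one by (5).

The head reaches the clock with offset $\Lambda(\sigma'_{t+1}-\sigma'_t)$ in sweep $2t+2r-1$, and with offset 0 in even sweeps. The clock returns each offset to stage 1 two sweeps later. By (6), these are exactly the offsets $P^1_{t+r}$ and $Q^1=0$ that the table requires. The simulation therefore continues indefinitely once it is started.

We start it at sweep $2r+1$, in the following *target state*.

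- The head is far, at position $h^*=\lambda_1+P_r^1$.
- The odd stages are ready.
- Each even stage $j$ has just processed $P^j_{r-j/2}$, from a ready state, in a near sweep.
- The clock is near, and its mark equals its level.

Let $\Theta=O(r)$ exceed by at least $B$ the absolute values of $C$ and of all thresholds, marks, positions and steps described so far. In stage 1, change the step to $5\Theta$ for every entry whose $\sigma_t$ is a stop symbol. Such an entry takes the head to position $-4\Theta$ or below, where nothing is enabled.

### 5.4 Loading the Initial State

IMR starts all unlabeled points at zero, so the target state has to be produced by the run itself.

**Lemma 10.** *One can add $O(r)$ helper registers and choose $\Omega=2^{O(r)}$ so that the machine reaches the target state after two sweeps and one further firing. No helper fires afterwards, and the whole run is clear.*

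*Proof.* We will choose $\Omega$ so large that every register fires in the first sweep, in order of decreasing threshold. Go through the registers in this order, and track the pair $(h_1,h_2)$ of head positions in the first and second sweeps.

A register with $h_1+h_2>t_i$ fires in both sweeps. It shifts both positions and ends near with mark $h_2$. A register with $h_1+h_2<t_i$ shifts only $h_1$ and ends far with mark $h_1$. We check below that it is not enabled later in the second sweep.

Both sweeps start at $\Omega+C$. A *top helper*, with threshold $3\Omega/2$ and step $\Omega+C+3\Theta$, brings the pair to $(-3\Theta,-3\Theta)$. Call a pair *low* if both positions are at most $-3\Theta$.

Consider an original register with threshold $t$ and target mark $\mu$, and suppose the pair is low. We surround it with helpers whose thresholds are among $t+\frac23$, $t+\frac13$ and $t-\frac13$.

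**Case 1: its target side is far.** A helper raises $h_1$ to $\mu$. The register fires, and another helper makes the pair low again. All three fire only in the first sweep, since $h_1+h_2\le-2\Theta$.

**Case 2: its target side is near, and it is not the clock.** The first helper fires only in the first sweep and raises $h_1$ until $h_1+h_2=20\Theta$. The second fires in both sweeps and raises both positions until $h_2=\mu$. The register then fires in both sweeps. The sum is still at least $10\Theta$, so a third helper fires in both sweeps and makes the pair low.

**Case 3: it is the clock.** Use the first two helpers of Case 2, but choose the first step so that the pair reaching the clock is $(\Omega+3\Theta+h^*,\mu)$. The third sweep then starts at $\Omega+3\Theta+h^*+C$. The top helper fires once more and brings the head to $h^*$.

Each use of Case 1 or Case 2 at most doubles the size of the positions and adds $O(\Theta)$. So these positions are bounded by $2^{O(r)}$, independently of $\Omega$. Choose $\Omega$ to be 100 times such a bound. Then the firings claimed in the first sweep, in Case 3 and for the top helper all occur. The top helper is never enabled again.

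Every other helper belongs to a register of some level $\lambda$. Its threshold is within $6B$ of $2\lambda$. Its final mark is at most $-3\Theta$, or is $\mu$ minus that register's step, which is at least $98B$. In both cases the mark is at most $\lambda-50B$. So the helper is disabled whenever $h\le\lambda+B$. When the head is at an earlier node, the helper has lower priority than the register due to fire. Helpers therefore do not disturb the simulation.

The same bound shows that skipped helpers stay disabled during the second sweep. Skipped original registers of earlier nodes are disabled by the spacing of the levels. The only remaining case is a skipped entry whose pass is loaded near. This pass is loaded at the position where it fires in Lemma 9, and the entry fails its test there.

All the relevant margins are at least $1/4$. The only near position close to $\Omega$ is $\Omega+C$, and $C\ge1$. So the run is clear. ∎

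*Proof of Theorem 2.* The sweep machine has polynomial size, and it stops exactly when (6) produces a stop symbol. If it stops, it does so within some computable $K=2^{O(r)}$ firings. Lemma 8 gives hardness in both arithmetics.

The fixed-point version is in PSPACE, by simulation with a binary iteration counter. For the last claim, apply the construction to a machine that counts to $2^{\Omega(r)}$ and then accepts. ∎

## 6. Repairing without Iteration

Theorem 1 concerns the path that IMR takes. A state that meets its stopping condition can be easy to find, even on the inputs of Theorem 1(b).

**Proposition 11.** *Fix $p$, use Yule–Walker estimation, and suppose that some labeled entry of $z$ is nonzero. Then a repair that keeps the labels and has no enabled point exists, and one can be computed in polynomial time.*

*Proof.* For $\phi\in\mathbb R^p$, let $z(\phi)$ be obtained by replacing the unlabeled entries after position $p$ with their predictions, from left to right. Let $G(\phi)$ be the Yule–Walker estimate from $z(\phi)$.

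Since $z(\phi)\ne0$, the map $G$ is continuous. By stationarity, its values lie in the cube $[-2^p,2^p]^p$. Brouwer's theorem gives a fixed point.

The fixed points solve $p$ polynomial equations of degree at most $2n+1$, whose coefficients are computable in polynomial time. For a fixed number of variables, a solution in a given cube can be approximated to $k$ bits in time polynomial in $k$, the degree and the coefficient size [8].

Let $S$ be the input size. On the cube, $z(\phi)$ and its derivatives are bounded by $2^{\mathrm{poly}(S)}$. The Yule–Walker matrix has the quadratic form $v\mapsto\|v*z\|_2^2$. Multiplicativity of the Mahler measure gives

$$\|v*z\|_2\ge2^{-n-p}\|v\|_\infty\|z\|_\infty .$$

So the inverse matrix, and hence the Lipschitz constant of $G$, is bounded by $2^{\mathrm{poly}(S)}$.

A polynomial number of bits therefore ensures that $\|G(\phi)-\phi\|_1\|z(\phi)\|_\infty\le\tau$. Then no point of $z(\phi)$ is enabled. ∎

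This repair need not be the one that IMR returns when it converges.

## 7. Related Work

The closest work is the convergence analysis of Zhang et al. [1], described in Section 1.1. We know of no earlier hardness or undecidability result for IMR.

### 7.1 Time Series Cleaning and Imputation

Methods based on speed constraints [9, 10] repair a series by optimization or in a single pass, so this termination question does not arise for them. Janssen, Veldhuis and Vries [11] alternate between autoregressive estimation and interpolation, with both steps decreasing one objective. Resheff and Weinshall [12] observe that repeated regression imputation can diverge, and replace it by coordinate descent. The prediction step of IMR need not decrease its least squares objective.

### 7.2 Termination of Rule-based Cleaning

Termination is PSPACE-complete for the rule-based cleaning process of Fan et al. [13], and it is undecidable for the chase [14]. In those problems, a set of rules supplies the program. IMR has one fixed numerical rule and never adds data points, so here the labels alone must carry the program.

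### 7.3 Computation by Numerical Iterations

PSPACE-hardness is known for online gradient descent [15] and for the $k$-means method [16]. Theorem 2 is a result of the same kind.

Piecewise linear maps and recurrent networks can simulate Turing machines [5, 6], and Lemma 5 adapts ideas from those works and from [7]. The functions available in IMR are rational rather than piecewise linear. This is why Section 4 computes in the deviations from a periodic run, where the update is piecewise linear to first order.

## 8. Conclusion

We have studied the general convergence problem of IMR.

1. With least squares and exact arithmetic, it is as hard as the halting problem at every order $p\ge3$. No checkable criterion describes the convergent inputs, and no computable cap covers all convergent runs.
2. At sufficiently large orders, Yule–Walker estimation and stationarity do not remove this obstacle.
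3. With least squares, the capped problem is PSPACE-hard already at order one, even with rounding to polynomially many bits.
4. With Yule–Walker estimation at fixed order and a nonzero labeled error, the stopping condition can be met directly in polynomial time.

These are worst-case results on constructed inputs, and they are consistent with the fast convergence observed in [1]. We have not tried to minimize the length $n$ or the order $p_0$. Whether uncapped convergence is decidable at orders one and two remains open.
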